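\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Long-term Causal Inference Without Long-term Follow-up:\\
Chaining Short Panels Under Persistent Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the effect of a treatment on an outcome $H$ periods later when no unit is followed for more than a few periods. The data are a three-period experiment and overlapping observational panels of $L$ waves, each confounded by a persistent unobserved type. We assume that types and outcomes take finitely many values, that outcomes form a nonstationary Markov chain given the type, that transition probabilities and completeness constants are bounded away from zero, and that the types have well-separated treatment propensities. We determine how many units are needed in total, in the worst case, to estimate the effect within $\eps$. With two waves the effect is not identified. With three waves it is identified, but $e^{\Theta(H)}\eps^{-2}$ units are needed. With four waves, or any fixed larger number, the answer is $\Theta(H\log H+\eps^{-2})$. Thus four-wave panels can be chained over any horizon without accumulating error, although each panel may be selected on the confounder in its own unknown way. For general confounders with bounded bridge functions, four waves give a cost polynomial in $H$, but order $H^2\eps^{-2}$ units can be necessary.
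\end{abstract}

\section{Introduction}\label{sec:intro}

Experiments often end long before the outcomes of interest are realized. A common remedy is to combine the experiment with an observational sample that contains the long-term outcome \citep{athey2019,athey2020}. \citet{imbens2022} showed that this can work under \emph{persistent} confounding, where an unobserved trait affects the treatment and the outcomes in every period. They use the sequential structure of the short-term outcomes to turn some of them into proxies for that trait.

These methods move the burden of follow-up from the experiment to the observational sample. Some units must still be observed both shortly after treatment and at the final horizon. To evaluate a preschool program, one needs the childhood test scores and the adult employment of the same people. Such linked records are scarce. Rotating surveys, accelerated cohort designs and databases with retention limits instead provide many \emph{short} panels, each covering a different stretch of life for different people.

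In this paper, we ask whether long-term follow-up is needed at all, and if not, for how long each unit must be followed. The experiment says something about the confounder only through early outcomes. That information has to be passed from each panel to the next, although the confounder is never seen, its distribution may differ across panels, and the outcome dynamics change in every period. One would expect each handover to add error.

We answer the question in the leading case of \citet{imbens2022}: discrete outcomes that are Markov given a discrete persistent confounder. We impose a quantitative form of their completeness conditions in every period, together with positive transition probabilities and separated propensities. Table~\ref{tab:main} gives the result.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Waves per panel & Effect identified? & Total units for accuracy $\eps$ at horizon $H$\\
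\midrule
$L=2$ & no & $\infty$\\
$L=3$ & yes & $e^{\Theta(H)}\,\eps^{-2}$\\
$L\ge4$, fixed & yes & $\Theta(H\log H+\eps^{-2})$\\
\bottomrule
\end{tabular}
\caption{Minimax sample size under Assumptions~\ref{as:markov}--\ref{as:base}, with the constants in those assumptions held fixed (Theorem~\ref{thm:minimax}).}
\label{tab:main}
\end{table}

We make three contributions.
\begin{itemize}
\item We show that errors do not accumulate along a chain of four-wave panels. If two models fit every panel to within a fixed tolerance, their types must match one to one, with the same matching at all dates. Panels far from both ends of the chain serve only to transmit this matching, and $O(\log H)$ units in each suffice for any target accuracy. We obtain finite-sample confidence intervals whose length does not grow with $H$.
\item We show that three waves identify the effect, but at exponential cost. In an example with binary outcomes and two types, the experiment needs at least of order $2^H$ units even if all panel distributions are known exactly. We also prove that the order $H\log H+\eps^{-2}$ cannot be improved by any fixed number of waves.
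\item Under further rank conditions, we extend the four-wave result to one-period experiments, and to panels that do not record the treatment. For general confounders with bounded bridge functions we give a polynomial upper bound, and prove that horizon and accuracy no longer enter additively.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:setup} states the model. Identification and its stability are the subject of Section~\ref{sec:id}, and Section~\ref{sec:est} turns to confidence intervals and minimax bounds. Extensions follow in Section~\ref{sec:ext} and concluding comments in Section~\ref{sec:concl}. All proofs are in the appendix.

\section{Related Literature}\label{sec:lit}

\subsection{Data Combination for Long-term Causal Inference}
The closest paper is \citet{imbens2022}, whose model we adopt. It builds on proximal causal inference \citep{miao2018}, as does the concurrent work of \citet{ghassami2022}. Recent papers study proxies in the surrogate-index setting \citep{hung2026}, outcome data that omit the treatment \citep{liu2026}, and the choice of measurements in the experiment \citep{kawato2026}. Each of these uses a sample that links a short-term measurement to the long-term outcome.

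Other approaches avoid that link by restricting the confounding or the dynamics. \citet{garcia2020} forecast life-cycle effects from auxiliary samples under exogeneity and invariance conditions. \citet{bellego2025} chain short-run differences in differences under parallel trends. \citet{tran2024} extrapolate from an experiment when an observed state is Markov and time-homogeneous. We allow the confounder to enter nonadditively and the dynamics to change in every period.

\subsection{Mixtures of Markov Chains}
Latent types in Markov models can be identified from a single short panel under additional conditions \citep{kasahara2009,hushum2012,gupta2016,higgins2023}. These arguments use time homogeneity, distinct eigenvalues of certain observable matrices, or both. Our three-wave argument starts with an eigenvalue step of this kind, going back to \citet{hu2008}. Our four-wave argument uses neither condition. It identifies the types from the requirement that overlapping panels agree with one another.

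\subsection{Reconstructing a Chain from Local Marginals}
Multiplying locally identified operators to recover the law of a long sequence is a known idea. It underlies spectral learning of hidden Markov models \citep{hsu2012}, tomography of quantum chains \citep{baumgratz2013}, and nested bridge functions \citep{ying2021,bennett2021}. That four waves identify the effect is an application of this idea, and we do not regard it as the main novelty. In such a product, each factor brings its own error. What is new, to our knowledge, is that persistence removes this accumulation, together with the three-wave results and the minimax bounds. Our $H\log H$ lower bound reduces the problem to synchronizing signs along a line \citep{chen2016} and uses an erasure argument in the spirit of \citet{polyanskiy2020}.

\section{Problem Setup}\label{sec:setup}

A binary treatment $A$ is assigned at time $0$. The potential outcomes $S_1(a),\dots,S_H(a)$ take values in $\{1,\dots,d\}$, where $H\ge4$ and $d\ge2$, and $S_t=S_t(A)$ is the realized outcome. The long-term outcome is $Y(a)=y(S_H(a))$ with $y(s)=\mathbf 1\{s=1\}$, for instance employment at the horizon. Our upper bounds hold for any $y$ with values in $[0,1]$. The unobserved confounder $U\in\{1,\dots,k\}$, which we call the \emph{type}, is constant over time, and $k$ is unknown. We omit covariates; the analysis can be applied within strata. The target is
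\[
\tau=\mu(1)-\mu(0),\qquad \mu(a)=\E[Y(a)],
\]
in the population from which the experiment is drawn.

\subsection{The Experiment and the Panels}

\begin{assumption}[Sequential Outcomes]\label{as:markov}
For each $a$, given $U=u$ the sequence $S_1(a),\dots,S_H(a)$ is a Markov chain. We write $F^a_t(s'\mid s,u)$ for its probability of moving from $s$ at time $t$ to $s'$ at time $t+1$.
\end{assumption}

This is the sequential condition of \citet{imbens2022}, imposed at every date. The treatment and the type may affect every transition directly, and transitions at different dates need not be related.

\begin{assumption}[Samples]\label{as:sample}
The experiment draws units at random from the target population, randomizes $A$, and records $(A,S_1,S_2,S_3)$. For $j=1,\dots,H-1$, panel $j$ records $A$ and $S_j,\dots,S_{\min\{j+L-1,H\}}$. Among its units with $A=a$, the pair $(U,S_j)$ has an unknown law $\nu^a_j$, and later outcomes follow the transitions $F^a_t$. All units are independent, and the number of units in each sample and arm is fixed in advance.
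\end{assumption}

The laws $\nu_j^a$ are not linked across panels. Treatment may depend on the type, and entry into panel $j$ may depend on the type and on outcomes up to time $j$. The panels may come from different cohorts, provided that these share the type-specific transitions.

\subsection{Completeness and Selection}

From now on we fix an arm and drop $a$. Let $\pi_t(s)\in\R^k$ have entries $\Pb(U=u,S_t=s)$ in the target population under that arm. Define the $d\times k$ matrices
\[
F_t(s)=\big[F_t(s'\mid s,u)\big]_{s',u},\qquad
B_j(s)=\big[\nu_j(u,r)\,F_j(s\mid r,u)\big]_{r,u}.
\]
They describe how the next outcome and the previous outcome vary with the type when the current outcome is $s$. Norms $\|\cdot\|$ are Euclidean or operator norms, and $\sigma_{\min}(M)=\min_{\|x\|=1}\|Mx\|$. We fix a constant $\sigma>0$.

\begin{assumption}[Positivity and Completeness]\label{as:comp}
For all $1\le t\le H-1$ and all $s,s',u$,
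\[
F_t(s'\mid s,u)\ge\sigma,\qquad \sigma_{\min}(F_t(s))\ge\sigma,\qquad \sigma_{\min}(B_t(s))\ge\sigma .
\]
\end{assumption}

The last two inequalities quantify the two completeness conditions of \citet{imbens2022}. The assumption implies $k\le d\le1/\sigma$.

\begin{assumption}[Selection in the First Panel]\label{as:base}
(a) The $u$th entry of $\pi_1(s)$ equals $w(u)\nu_1(u,s)$ for some weights $0<w(u)\le1/\sigma$. (b) $|w(u)-w(u')|\ge\sigma$ whenever $u\ne u'$.
\end{assumption}

If panel 1 is drawn from the target population and treatment depends only on the type, then $w(u)=\Pb(A=a)/\Pb(A=a\mid U=u)$. Part (a) is then an overlap condition, and part (b) says that different types have different propensities. Our main four-wave upper bounds do not use Assumption~\ref{as:base}.

A \emph{model} for one arm is a collection $M=(k,\pi_1,(F_t),(\nu_j))$, with counterfactual mean $\mu(M)$. We write $C_\sigma=\sigma^{-c_0}$, where $c_0$ is a sufficiently large absolute constant that may differ between statements. Let $\ell$ be the smallest integer with $(1-\sigma)^{\ell-1}\le\sigma^3/16$, and let $r_j=\min\{j,H-j\}$ be the distance of panel $j$ from the nearer end of the chain.

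Our negative results hold for $\sigma\le\sigma_0(d)$ and $\eps\le\eps_0$, where $\sigma_0(d)>0$ depends only on $d$ and $\eps_0>0$ is an absolute constant. They all use examples in which every panel is a random sample from the target population.

\section{Identification}\label{sec:id}

\begin{theorem}[Identification]\label{thm:id}
Suppose Assumptions~\ref{as:markov}--\ref{as:comp} hold in both arms.
\begin{enumerate}
\item If $L\ge4$, then $\tau$ is identified. If also $H\ge\ell+3$, then in each arm $k$ and $F_2,\dots,F_{H-1}$ are identified up to a single relabeling of the types.
\item If $L=3$ and Assumption~\ref{as:base} holds, then $\tau$ is identified.
\item If $L=2$ and $\sigma\le\sigma_0(d)$, then $\tau$ is not identified, even under Assumption~\ref{as:base}.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:id} places the threshold for identification at three waves. For estimation, what matters is how much the effect can change when the observed laws change slightly. For two models $M$ and $M'$, let $\delta_E$ be the $\ell_1$ distance between their laws for an experimental record. Let $\delta_j$ be the same distance for panel $j$, using only the first four waves if there are more.

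\subsection{Four Waves}

\begin{theorem}[Errors Do Not Accumulate]\label{thm:four}
Let $L\ge4$, and let $M,M'$ satisfy Assumptions~\ref{as:markov}--\ref{as:comp}. If $\max_j\delta_j\le1/C_\sigma$, then $k=k'$ and
\begin{equation}\label{eq:four}
|\mu(M)-\mu(M')|\le C_\sigma\Big(\delta_E+\sum_{j=1}^{H-1}(1-\sigma)^{r_j}\,\delta_j\Big).
\end{equation}
If also $H\ge\ell+3$, then after a single relabeling of the types of $M'$,
\begin{equation}\label{eq:local}
\max_s\|F_t(s)-F'_t(s)\|\le C_\sigma\max_{j:\,|j-t|\le\ell+1}\delta_j\qquad\text{for all }2\le t\le H-1 .
\end{equation}
\end{theorem}

Neither the tolerance nor the constant depends on $H$, and the weights in \eqref{eq:four} sum to at most $2/\sigma$. A discrepancy below the tolerance in the middle of the chain has an exponentially small influence on the effect. This is not because the middle is irrelevant. The type is never forgotten, and exchanging the roles of two types from some middle date onward can change the effect by a constant.

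The proof rests on one identity. If $M$ and $M'$ have the same panel laws, completeness yields matrices $G_t(s)$ that express each type $v$ of $M'$ as a signed combination of the types $u$ of $M$. Because the type does not change, the fourth wave constrains each entry $g_t(s)=G_t(s)_{vu}$ separately:
\begin{equation}\label{eq:key}
g_t(s)\,F_t(s'\mid s,u)=F'_t(s'\mid s,v)\,g_{t+1}(s').
\end{equation}
A nonzero solution has constant sign, so the chain of type $u$ is a Doob transform of the chain of type $v$. Mixing makes such a transform nearly trivial $\ell$ periods earlier. Hence $v$ must behave almost like $u$, which is possible for only one $u$, and $G_t(s)$ is a permutation matrix. The argument tolerates errors, and a permutation cannot drift gradually.

\subsection{Three Waves}

\begin{theorem}[Exponential Instability]\label{thm:three}
Let $L=3$.
\begin{enumerate}
\item If $M,M'$ satisfy Assumptions~\ref{as:markov}--\ref{as:base}, then $|\mu(M)-\mu(M')|\le C_\sigma^H\max\{\delta_E,\max_j\delta_j\}$.
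\item For $\sigma\le\sigma_0(d)$ and $\eps\le\eps_0$, there are two data generating processes satisfying Assumptions~\ref{as:markov}--\ref{as:base} whose effects differ by $3\eps$ and whose panel laws are all identical. For every $T\le H$, the Kullback--Leibler divergence between their laws of $(U,S_1,\dots,S_T)$ in either experimental arm is at most $C\eps^2\,2^{-(H-T)}$, with $C$ an absolute constant.
\end{enumerate}
\end{theorem}

With three waves, the transitions at one date and the next panel determine the transitions at the following date. Part 2 shows that this recursion can be unstable. The example has two types, and its state dependence alternates in sign from one period to the next. Larger panels do not help in this example. The required experiment remains exponentially large even if it measures $U$ and runs for half of the horizon.

\begin{remark}[Worst-case Nature of the Bound]
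Theorem~\ref{thm:three} concerns what completeness can guarantee. It does not say that every three-wave problem is unstable. Time homogeneity, or stronger rank conditions such as those in \citet{gupta2016}, may improve matters.
\end{remark}

\section{Estimation and Inference}\label{sec:est}

Let $n_E$ and $n_j$ be the sample sizes in the arm under study. Let $\hat P_E$ and $\hat P_j$ be the empirical laws, and $P_E^M$ and $P^M_j$ the laws under $M$, again using at most four waves.

\begin{definition}[Confidence Interval]\label{def:ci}
For $\alpha\in(0,1)$, put
\[
b_E=\frac{d^2+\sqrt{2\log(2/\alpha)}}{\sqrt{n_E}},\qquad
b_j=\frac{d^2+\sqrt{2\log(8r_j^2/\alpha)}}{\sqrt{n_j}} .
\]
Call $M$ \emph{compatible} if it satisfies Assumption~\ref{as:comp}, $\|P^M_E-\hat P_E\|_1\le b_E$, and $\|P^M_j-\hat P_j\|_1\le b_j$ for all $j$. Let $\mathrm{CI}$ be the smallest closed interval containing $\mu(M)$ for all compatible $M$, or $\{0\}$ if there is none. Let $\hat\mu$ be its midpoint.
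\end{definition}

\begin{theorem}[Coverage and Length]\label{thm:ci}
Let $L\ge4$ and suppose Assumptions~\ref{as:markov}--\ref{as:comp} hold. Then $\Pb(\mu\in\mathrm{CI})\ge1-\alpha$. If $n_j\ge C_\sigma\log(H/\alpha)$ for all $j$, the length of $\mathrm{CI}$ is at most
\[
C_\sigma\Bigg(\sqrt{\frac{\log(2/\alpha)}{n_E}}+\sum_{j=1}^{H-1}(1-\sigma)^{r_j}\sqrt{\frac{\log(2r_j/\alpha)}{n_j}}\Bigg).
\]
\end{theorem}

With $n$ units in every sample, the length is $O(n^{-1/2})$ uniformly over horizons up to $e^{cn}$, for some $c>0$. An interval for $\tau$ follows by applying the theorem to each arm at level $\alpha/2$.

We can now state the main result. Let $N_L(H,\eps)$ be the smallest total number of units, allocated in advance among the experiment and the panels, for which some estimator satisfies $\Pb(|\hat\tau-\tau|\le\eps)\ge3/4$ whenever Assumptions~\ref{as:markov}--\ref{as:base} hold in both arms.

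\begin{theorem}[Minimax Sample Size]\label{thm:minimax}
Let $d\ge2$, $\sigma\le\sigma_0(d)$, $H\ge4$ and $\eps\le\eps_0$. Then $N_2(H,\eps)=\infty$, and
\begin{align*}
c\,2^H\eps^{-2}\ &\le\ N_3(H,\eps)\ \le\ C_\sigma^H\eps^{-2},\\
c_L\,(H\log H+\eps^{-2})\ &\le\ N_L(H,\eps)\ \le\ C_\sigma\,(H\log H+\eps^{-2})\qquad(L\ge4),
\end{align*}
where $c>0$ is an absolute constant and $c_L>0$ depends only on $L$.
\end{theorem}

An experiment that followed every unit to the horizon would need of order $\eps^{-2}$ units. Four-wave panels attain the same order as soon as $\eps^{-2}\ge H\log H$. The proof also gives an allocation of optimal order: about $\eps^{-2}$ units in the experiment, and about $\log H+(1-\sigma)^{r_j}\eps^{-2}$ in panel $j$. Large samples are needed only near the two ends.

\section{Extensions}\label{sec:ext}

\subsection{Shorter Experiments and Unrecorded Treatments}

\begin{corollary}\label{cor:ext}
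Let $L\ge4$. Theorems~\ref{thm:four} and~\ref{thm:ci} remain true in each of the following settings, with the stated conditions imposed on all models considered.
\begin{enumerate}
\item The experiment records only $(A,S_1)$, $H\ge\ell+3$, Assumption~\ref{as:base}(a) holds, and the matrix $[\nu_1(u,s)]_{s,u}$ has $\sigma_{\min}\ge\sigma$.
\item The panels do not record $A$, and Assumption~\ref{as:comp} holds with the pair $(A,U)$ in the role of the type.
\end{enumerate}
\end{corollary}

The second setting needs no surrogacy condition. It requires instead that $d\ge2k$ and that the treatment leave a trace in the transitions at every date.

\subsection{General Confounders and Outcomes}

Now let $U$ and $S_t$ take values in arbitrary standard Borel spaces, and let $y$ take values in $[0,1]$. We keep Assumptions~\ref{as:markov} and~\ref{as:sample}, fix an arm, and write $\E_j$ for expectation in panel $j$. Let $\mathcal H$ be a separable reproducing kernel Hilbert space of functions of two consecutive outcomes, with a measurable feature map $\phi$ satisfying $\|\phi\|\le1$. For a sequence $f=(f_2,\dots,f_{H-2})$ in $\mathcal H$, set $f_{H-1}(s,s')=y(s')$ and
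\[
\Gamma_t(f)=\E_{t-1}\big[\phi(S_{t-1},S_t)\{f_{t+1}(S_{t+1},S_{t+2})-f_t(S_t,S_{t+1})\}\big]\in\mathcal H,\qquad 2\le t\le H-2 .
\]

\begin{assumption}[Bridge Functions]\label{as:bridge}
For some $R\ge1$ there are $h_t,q_t\in\mathcal H$ of norm at most $R$, $2\le t\le H-2$, such that $\Gamma_t(h)=0$ and $\E_{t-1}[q_t(S_{t-1},S_t)\mid U,S_t]$ is the density of the target law of $(U,S_t)$ with respect to its law in panel $t-1$.
\end{assumption}

These are the outcome and selection bridge functions of \citet{imbens2022}, one pair for each date. Following the minimax approach of \citet{kallus2021}, let $\hat h$ minimize $\sum_t\|\hat\Gamma_t(f)\|$ subject to $\max_t\|f_t\|\le R$, where $\hat\Gamma_t$ is the sample analogue of $\Gamma_t$. Let $\tilde\mu$ be the experimental average of $\hat h_2(S_2,S_3)$.

\begin{theorem}\label{thm:general}
Let $L\ge4$.
\begin{enumerate}
\item Under Assumptions~\ref{as:markov}, \ref{as:sample} and~\ref{as:bridge}, with $n$ units in each sample, $\E|\tilde\mu-\mu|\le4R^2H/\sqrt n$.
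\item There are a fixed $y$, $\mathcal H$ and $R$, with $U$ and $S_t$ on the circle, for which the following holds. If $H>L$ and $\eps\le\eps_0$, any estimator that is within $\eps$ of $\mu$ with probability at least $3/4$ under all models satisfying these assumptions needs at least $c_LH^2\eps^{-2}$ units in total.
\end{enumerate}
\end{theorem}

So four waves still give a polynomial cost, with no condition on ill-posedness beyond the norm bound. But the additive cost in Theorem~\ref{thm:minimax} is lost, because a continuous confounder can be relabeled gradually. The bounds in Theorem~\ref{thm:general} are of order $H^2\eps^{-2}$ and $H^3\eps^{-2}$, and we have not closed this gap.

\section{Conclusions}\label{sec:concl}

Under the Markov and completeness conditions studied here, a long-term effect can be learned without following anyone for long. With finitely many types, three waves are the threshold for identification and four are the threshold for stable estimation. Persistence is what makes the confounder harmful at long horizons, and it is also what lets short panels be joined without accumulating error.

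The four-wave guarantee relies on the type being exactly constant and on the transitions being shared across panels. Our constants are polynomial in $1/\sigma$ but are not optimized. Definition~\ref{def:ci} requires a value of $\sigma$ and a nonconvex search, and we make no claim about its computational cost. Practical algorithms and slowly changing types are natural next questions.

\begin{thebibliography}{99}\small
\bibitem[Athey et~al.(2019)]{athey2019} S.~Athey, R.~Chetty, G.~Imbens and H.~Kang. The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER Working Paper 26463, 2019.
\bibitem[Athey et~al.(2020)]{athey2020} S.~Athey, R.~Chetty and G.~Imbens. Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676, 2020.
\bibitem[Baumgratz et~al.(2013)]{baumgratz2013} T.~Baumgratz, D.~Gross, M.~Cramer and M.~Plenio. Scalable reconstruction of density matrices. \emph{Physical Review Letters}, 111, 2013.
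\bibitem[Bell\'ego et~al.(2025)]{bellego2025} C.~Bell\'ego, D.~Benatia and V.~Dortet-Bernadet. The chained difference-in-differences. \emph{Journal of Econometrics}, 2025.
\bibitem[Bennett and Kallus(2021)]{bennett2021} A.~Bennett and N.~Kallus. Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. arXiv:2110.15332, 2021.
\bibitem[Chen et~al.(2016)]{chen2016} Y.~Chen, G.~Kamath, C.~Suh and D.~Tse. Community recovery in graphs with locality. \emph{ICML}, 2016.
\bibitem[Garc\'ia et~al.(2020)]{garcia2020} J.~L. Garc\'ia, J.~Heckman, D.~E. Leaf and M.~J. Prados. Quantifying the life-cycle benefits of an influential early-childhood program. \emph{Journal of Political Economy}, 128, 2020.
\bibitem[Ghassami et~al.(2022)]{ghassami2022} A.~Ghassami, I.~Shpitser and E.~Tchetgen Tchetgen. Combining experimental and observational data for identification of long-term causal effects. arXiv:2201.10743, 2022.
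\bibitem[Gupta et~al.(2016)]{gupta2016} R.~Gupta, R.~Kumar and S.~Vassilvitskii. On mixtures of Markov chains. \emph{NeurIPS}, 2016.
\bibitem[Higgins and Jochmans(2023)]{higgins2023} A.~Higgins and K.~Jochmans. Identification of mixtures of dynamic discrete choices. \emph{Journal of Econometrics}, 237, 2023.
\bibitem[Hsu et~al.(2012)]{hsu2012} D.~Hsu, S.~Kakade and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 78, 2012.
\bibitem[Hu(2008)]{hu2008} Y.~Hu. Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. \emph{Journal of Econometrics}, 144, 2008.
\bibitem[Hu and Shum(2012)]{hushum2012} Y.~Hu and M.~Shum. Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics}, 171, 2012.
\bibitem[Hung and Chen(2026)]{hung2026} T.-C. Hung and Y.-C. Chen. The proximal surrogate index: Long-term treatment effects under unobserved confounding. arXiv:2601.17712, 2026.
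\bibitem[Imbens et~al.(2022)]{imbens2022} G.~Imbens, N.~Kallus, X.~Mao and Y.~Wang. Long-term causal inference under persistent confounding via data combination. arXiv:2202.07234, 2022.
\bibitem[Kallus et~al.(2021)]{kallus2021} N.~Kallus, X.~Mao and M.~Uehara. Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029, 2021.
\bibitem[Kasahara and Shimotsu(2009)]{kasahara2009} H.~Kasahara and K.~Shimotsu. Nonparametric identification of finite mixture models of dynamic discrete choices. \emph{Econometrica}, 77, 2009.
\bibitem[Katok and Hasselblatt(1995)]{katok1995} A.~Katok and B.~Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.
\bibitem[Kawato(2026)]{kawato2026} K.~Kawato. What should an experiment measure? Combining a short-term experiment with confounded observational data to identify long-term treatment effects. arXiv:2611.30599, 2026.
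\bibitem[Liu and Ghassami(2026)]{liu2026} J.~Liu and A.~Ghassami. Causal inference for long-term effects from separate treatment and outcome data. arXiv:2612.00715, 2026.
\bibitem[Miao et~al.(2018)]{miao2018} W.~Miao, Z.~Geng and E.~Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105, 2018.
\bibitem[Polyanskiy and Wu(2020)]{polyanskiy2020} Y.~Polyanskiy and Y.~Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning}, 2, 2020.
\bibitem[Tran et~al.(2024)]{tran2024} A.~Tran, A.~Bibaut and N.~Kallus. Inferring the long-term causal effects of long-term treatments from short-term experiments. \emph{ICML}, 2024.
\bibitem[Ying et~al.(2021)]{ying2021} A.~Ying, W.~Miao, X.~Shi and E.~Tchetgen Tchetgen. Proximal causal inference for complex longitudinal studies. arXiv:2109.07030, 2021.
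\end{thebibliography}

\appendix
\section{Proofs}

We write $x\lesssim z$ if $x\le\sigma^{-c}z$ for an absolute constant $c$. A quantity is \emph{small} if it is at most $\sigma^{c}$ for a sufficiently large absolute $c$. Since $2\le d\le1/\sigma$, absolute constants, $d$, $k$, $\ell$ and $(1-\sigma)^{-\ell}$ are all $\lesssim1$. For a function $g$ of the outcome, $\osc g=\max g-\min g$.

We use two consequences of Assumption~\ref{as:comp} repeatedly. First, averaging a function over one transition of a given type multiplies its oscillation by at most $1-\sigma$. Second, two distinct columns of $F_t(s)$ are at Euclidean distance at least $\sqrt2\sigma$, so
\begin{equation}\label{eq:sep}
\max_{s'}|F_t(s'\mid s,u)-F_t(s'\mid s,u')|\ge\sigma\sqrt{2/d}>\sigma^2\qquad(u\ne u').
\end{equation}

\subsection{Supporting Lemmas}

In Lemmas~\ref{lem:transfer}--\ref{lem:mean}, $L\ge3$ and the models $M,M'$ satisfy Assumptions~\ref{as:markov}--\ref{as:comp}. Let $D_t(s,s')=\diag\big(F_t(s'\mid s,u)\big)_u$. With $^+$ denoting the pseudoinverse, define
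\[
G_t(s)=B'_{t-1}(s)^+B_{t-1}(s),\qquad 2\le t\le H-1 .
\]
Its rows are indexed by the types $v$ of $M'$ and its columns by the types $u$ of $M$.

\begin{lemma}[Transfer Matrices]\label{lem:transfer}
If $\delta_1<\sigma^2$, then $k=k'$. For $2\le t\le H-1$ and all $s$,
\begin{align}
\|G_t(s)F_t(s)^\top-F'_t(s)^\top\|&\le\delta_{t-1}/\sigma,\label{eq:G1}\\
\|\pi_2(s)-G_2(s)^\top\pi'_2(s)\|&\lesssim\delta_E+\delta_1 .\label{eq:G2}
\end{align}
If $L\ge4$, then for $2\le t\le H-2$ and all $s,s'$,
\begin{equation}\label{eq:G3}
\|G_t(s)D_t(s,s')-D'_t(s,s')G_{t+1}(s')\|\le(\delta_{t-1}+\delta_t)/\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
In panel $t-1$, the probabilities of $(S_{t-1},S_t,S_{t+1})=(\cdot,s,\cdot)$ form the matrix $B_{t-1}(s)F_t(s)^\top$. It has rank $k$, its $k$th singular value is at least $\sigma^2$, and it is within $\delta_{t-1}$ of its primed version in operator norm. This gives the first claim. Multiplying the difference on the left by $B'_{t-1}(s)^+$, a left inverse of norm at most $1/\sigma$, gives \eqref{eq:G1}.

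The experimental probabilities of $(S_2,S_3)=(s,\cdot)$ form the vector $F_2(s)\pi_2(s)$. By \eqref{eq:G1},
\[
\|F_2(s)\{\pi_2(s)-G_2(s)^\top\pi'_2(s)\}\|\le\delta_E+\delta_1/\sigma,
\]
which gives \eqref{eq:G2}.

With four waves, the probabilities of $(\cdot,s,s',\cdot)$ in panel $t-1$ form $B_{t-1}(s)D_t(s,s')F_{t+1}(s')^\top$. The same left multiplication gives
\[
\|G_t(s)D_t(s,s')F_{t+1}(s')^\top-D'_t(s,s')F'_{t+1}(s')^\top\|\le\delta_{t-1}/\sigma .
\]
By \eqref{eq:G1}, replacing $F'_{t+1}(s')^\top$ with $G_{t+1}(s')F_{t+1}(s')^\top$ costs at most $\delta_t/\sigma$. Finally, $F_{t+1}(s')^\top$ has a right inverse of norm at most $1/\sigma$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Suppose $k=k'$. Fix $t$ and a small $x\ge\delta_{t-1}$. Suppose that a map $v\mapsto u(v)$ satisfies $|G_t(s)_{vu}|\le x$ for all $s$, $v$ and $u\ne u(v)$. Then the map is a bijection, and after relabeling $v$ as $u(v)$,
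\[
\|G_t(s)-I\|+\|F'_t(s)-F_t(s)\|\lesssim x\qquad\text{for all }s.
\]
\end{lemma}

\begin{proof}
The columns of $F_t(s)$ and $F'_t(s)$ sum to one. Applying \eqref{eq:G1} to the vector of ones gives $|\sum_uG_t(s)_{vu}-1|\lesssim x$, and hence $|G_t(s)_{v,u(v)}-1|\lesssim x$. By \eqref{eq:G1} again, column $v$ of $F'_t(s)$ is at distance $\lesssim x$ from column $u(v)$ of $F_t(s)$. Since $x$ is small, \eqref{eq:sep} for $M'$ shows that the map is injective. The bounds follow.
\end{proof}

Let $V_t(s)\in[0,1]^k$ have entries $V_t(s)_u=\E[Y\mid S_t=s,U=u]$ under $M$. Then
\begin{equation}\label{eq:V}
V_t(s)=\sum_{s'}D_t(s,s')V_{t+1}(s'),\qquad V_{H-1}(s)=F_{H-1}(s)^\top y,\qquad \mu(M)=\sum_s\pi_2(s)^\top V_2(s).
\end{equation}

\begin{lemma}[Matched Types]\label{lem:mean}
Suppose $k=k'$, and let $\Delta_t=\max_s\|F_t(s)-F'_t(s)\|$. Then
\[
|\mu(M)-\mu(M')|\lesssim\max_s\|\pi_2(s)-\pi'_2(s)\|+\sum_{t=2}^{H-1}(1-\sigma)^{H-1-t}\Delta_t .
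\]
\end{lemma}

\begin{proof}
Let $z_t=\sum_s\pi'_t(s)^\top V_t(s)$. Then $z_H=\mu(M')$, and $|z_2-\mu(M)|$ is $\lesssim$ the first term. Also
\[
z_{t+1}-z_t=\sum_{u,s}\pi'_t(s)_u\sum_{s'}\{F'_t(s'\mid s,u)-F_t(s'\mid s,u)\}\,V_{t+1}(s')_u .
\]
The differences in braces sum to zero over $s'$, and $s'\mapsto V_{t+1}(s')_u$ has oscillation at most $(1-\sigma)^{H-1-t}$. So $|z_{t+1}-z_t|\lesssim(1-\sigma)^{H-1-t}\Delta_t$.
\end{proof}

The next lemma is the quantitative form of the argument following \eqref{eq:key}.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $K_i,K'_i$, $0\le i<\ell$, be $d\times d$ transition matrices with entries at least $\sigma$. Let $g_0,\dots,g_\ell$ be real functions such that, for all $i,s,s'$,
\begin{equation}\label{eq:approx}
|g_i(s)K_i(s,s')-K'_i(s,s')g_{i+1}(s')|\le\eta .
\end{equation}
Then either $\max_{i,s}|g_i(s)|\le17\ell d\eta/\sigma^3$, or $\max_{s,s'}|K_0(s,s')-K'_0(s,s')|\le\sigma^2/2$.
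\end{lemma}

\begin{proof}
Summing \eqref{eq:approx} over $s'$ gives
\begin{equation}\label{eq:harm}
\|g_i-K'_ig_{i+1}\|_\infty\le d\eta .
\end{equation}
Let $m=\|g_\ell\|_\infty$. By \eqref{eq:harm}, $\|g_i\|_\infty\le m+\ell d\eta$ for all $i$. So the first alternative holds if $m\le16\ell d\eta/\sigma^3$. Assume instead that $\ell d\eta<\sigma^3m/16$.

Changing the sign of every $g_i$ if necessary, choose $s^*$ with $g_\ell(s^*)=m$. By \eqref{eq:approx},
\[
g_{\ell-1}(s)K_{\ell-1}(s,s^*)\ge\sigma m-\eta>0 ,
\]
so $g_{\ell-1}(s)\ge\sigma m-\eta$ for every $s$. By \eqref{eq:harm}, each further step backward lowers the minimum by at most $d\eta$. Hence
\[
g_0(s)\ge\sigma m-\ell d\eta\ge\sigma m/2\qquad\text{for every }s .
\]
Inequality \eqref{eq:harm} also gives $\osc g_i\le(1-\sigma)\osc g_{i+1}+2d\eta$, so that
\[
\osc g_1\le2m(1-\sigma)^{\ell-1}+2(\ell-1)d\eta,\qquad |g_0(s)-g_1(s')|\le\osc g_1+d\eta .
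\]
Combining these with \eqref{eq:approx} at $i=0$ and the definition of $\ell$,
\[
g_0(s)\,|K_0(s,s')-K'_0(s,s')|\le\eta+|g_0(s)-g_1(s')|\le2m(1-\sigma)^{\ell-1}+2\ell d\eta\le\sigma^3m/4 .
\]
Dividing by $g_0(s)\ge\sigma m/2$ gives the second alternative.
\end{proof}

\paragraph{A family of examples.}
All lower bounds for finitely many types use the following family. Let $U\in\{-1,1\}$ with $\Pb(U=1)=3/4$. Every panel is a random sample from this population, in which $\Pb(A=1\mid U=1)=1/6$ and $\Pb(A=1\mid U=-1)=1/2$. The two types are then equally likely among treated panel units. Code outcomes as $\pm1$. Given $U=u$, the treated outcomes form the Markov chain with pair laws
\begin{equation}\label{eq:family}
\Pb\big(S_t(1)=r,\,S_{t+1}(1)=s\mid U=u\big)=\tfrac14\,(1+u\,m_t\,r+u\,m_{t+1}\,s+\rho_t\,rs),
\end{equation}
where $0.18\le|m_t|\le0.22$ and $|\rho_t|\le0.52$. The choice $\rho_t=m_tm_{t+1}$ makes the outcomes independent given $U$. The control outcomes follow \eqref{eq:family} with $m_t=1/5$ and $\rho_t=1/25$ in every member of the family. If $d>2$, each occurrence of $-1$ is replaced by an independent uniform draw from $\{2,\dots,d\}$. This adds no information about the parameters, so the lower bound arguments may use the binary coding.

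\begin{lemma}\label{lem:family}
There is $\sigma_0(d)>0$ such that all members of this family satisfy Assumptions~\ref{as:markov}--\ref{as:base} for $\sigma\le\sigma_0(d)$. Moreover $\mu(1)=1/2+m_H/4$.
\end{lemma}

\begin{proof}
The probabilities in \eqref{eq:family} are at least $0.01$. The conditional means of $S_{t+1}$ given $S_t$ differ between the types by $2(m_{t+1}-\rho_tm_t)/(1-m_t^2)$. Those of $S_t$ given $S_{t+1}$ differ by $2(m_t-\rho_tm_{t+1})/(1-m_{t+1}^2)$. Both are nonzero because $0.18>0.52\times0.22$. So $F_t(s)$ and $B_t(s)$ have rank two, also after splitting the state $-1$. They depend continuously on $(m_t,m_{t+1},\rho_t)$, which ranges over a compact set, so Assumption~\ref{as:comp} holds uniformly. The weights $w$ are $(3/2,1/2)$ in the treated arm and $(9/10,3/2)$ in the control arm. Finally, $\E[S_H(1)]=m_H\E[U]=m_H/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:id}}

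\begin{proof}[Proof of Theorem~\ref{thm:four}]
All $\delta_j$ are small, so $k=k'$ by Lemma~\ref{lem:transfer}. Suppose first that $H\ge\ell+3$.

\emph{Step 1: a matching on each window.} Take a window $\{t_0,\dots,t_0+\ell\}\subset\{2,\dots,H-1\}$, and let $\bar\delta=\max\{\delta_j:t_0-1\le j\le t_0+\ell-1\}$. Fix types $v$ and $u$. Since $D_t$ and $D'_t$ are diagonal, the $(v,u)$ entry of \eqref{eq:G3} gives \eqref{eq:approx} with
\[
g_i(s)=G_{t_0+i}(s)_{vu},\quad K_i(s,s')=F_{t_0+i}(s'\mid s,u),\quad K'_i(s,s')=F'_{t_0+i}(s'\mid s,v),\quad \eta=2\bar\delta/\sigma^2 .
\]
For a given $v$, the second alternative of Lemma~\ref{lem:rigid} can hold for at most one $u$, by \eqref{eq:sep}. Call it $u(v)$, choosing arbitrarily if there is none. For all other $u$, we have $|G_t(s)_{vu}|\lesssim\bar\delta$ throughout the window. By Lemma~\ref{lem:round}, $v\mapsto u(v)$ is a bijection, and throughout the window $G_t(s)$ is at distance $\lesssim\bar\delta$ from its permutation matrix.

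\emph{Step 2: the matchings agree.} Consecutive windows share a date $t$. Their permutation matrices are both at distance less than $1/2$ from $G_t(s)$, so they are equal. One relabeling therefore works for all windows. Every $t\in\{2,\dots,H-1\}$ lies in some window, so Lemma~\ref{lem:round} gives
\[
\|G_t(s)-I\|+\Delta_t\lesssim\bar\delta_t:=\max_{j:\,|j-t|\le\ell+1}\delta_j .
\]
This proves \eqref{eq:local}.

\emph{Step 3: the mean.} By \eqref{eq:G2} and Step 2, $\|\pi_2(s)-\pi'_2(s)\|\lesssim\delta_E+\bar\delta_2$. Lemma~\ref{lem:mean} gives
\[
|\mu(M)-\mu(M')|\lesssim\delta_E+\bar\delta_2+\sum_{t=2}^{H-1}(1-\sigma)^{H-1-t}\bar\delta_t
\lesssim\delta_E+\sum_j\{(1-\sigma)^j+(1-\sigma)^{H-j}\}\delta_j .
\]
The last step bounds each maximum by a sum and uses $\ell(1-\sigma)^{-\ell}\lesssim1$. This proves \eqref{eq:four}.

\emph{Short horizons.} Now let $H<\ell+3$, and put $e_t=\max_s\|V'_t(s)-G_t(s)V_t(s)\|_\infty$. By \eqref{eq:G1} and \eqref{eq:V}, $e_{H-1}\lesssim\delta_{H-2}$. For $t\le H-2$, omitting arguments,
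\[
V'_t-G_tV_t=\sum_{s'}D'_t\,(V'_{t+1}-G_{t+1}V_{t+1})+\sum_{s'}(D'_tG_{t+1}-G_tD_t)\,V_{t+1}.
\]
The matrices $D'_t(s,s')$ are nonnegative and sum to $I$ over $s'$, so the first sum has sup norm at most $e_{t+1}$. The second has norm $\lesssim\delta_{t-1}+\delta_t$ by \eqref{eq:G3}. Thus $e_2\lesssim\sum_j\delta_j$. With \eqref{eq:G2} and \eqref{eq:V}, this gives $|\mu(M)-\mu(M')|\lesssim\delta_E+\sum_j\delta_j$. Here $(1-\sigma)^{-r_j}\lesssim1$ for all $j$, so \eqref{eq:four} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}, part 1]
Let $\delta=\max\{\delta_E,\max_j\delta_j\}$. We may assume that $\delta$ is small, since otherwise the bound is trivial. Then $k=k'$.

With $W=\diag(w)$, the experimental probabilities of $(\cdot,s,\cdot)$ form the matrix $B_1(s)WF_2(s)^\top$. The argument for \eqref{eq:G3}, with $W$ in place of $D_t$, gives $\|G_2(s)W-W'G_2(s)\|\lesssim\delta$. That is,
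\[
|G_2(s)_{vu}|\,|w(u)-w'(v)|\lesssim\delta .
\]
For each $v$, at most one $u$ has $|w(u)-w'(v)|<\sigma/2$. So Lemma~\ref{lem:round} applies at $t=2$. After relabeling, $\Delta_2\lesssim\delta$, and $\|\pi_2(s)-\pi'_2(s)\|\lesssim\delta$ by \eqref{eq:G2}.

Now let $2\le t\le H-2$. In panel $t$, the probabilities of $(S_t,S_{t+1})=(r,\cdot)$ form the vector $F_t(r)\nu_t(\cdot,r)$. Hence $\sigma\|\nu_t(\cdot,r)-\nu'_t(\cdot,r)\|\le\delta+\Delta_t$, and so $\|B_t(s)-B'_t(s)\|\lesssim\delta+\Delta_t$. Comparing the three-wave matrices $B_t(s)F_{t+1}(s)^\top$ gives
\[
\sigma\|F_{t+1}(s)-F'_{t+1}(s)\|\le\delta+\|B_t(s)-B'_t(s)\|\,\|F'_{t+1}(s)\|\lesssim\delta+\Delta_t .
\]
By induction $\Delta_t\le\sigma^{-ct}\delta$ for an absolute $c$, and Lemma~\ref{lem:mean} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}, part 2]
We use the family \eqref{eq:family}. Among treated panel units, the law of the outcomes is invariant under changing all signs, so odd moments vanish. The law of $(S_{t-1},S_t,S_{t+1})$ is therefore determined by $\rho_{t-1}$, $\rho_t$ and
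\[
\kappa_t=\E[S_{t-1}S_{t+1}]=m_{t-1}m_{t+1}+\frac{(\rho_{t-1}-m_{t-1}m_t)(\rho_t-m_tm_{t+1})}{1-m_t^2}.
\]
This formula follows from the Markov property, because conditional means given a binary variable are linear in it. Equivalently,
\begin{equation}\label{eq:rec}
m_{t-1}m_{t+1}-m_t(\rho_{t-1}m_{t+1}+\rho_tm_{t-1})+\rho_{t-1}\rho_t-\kappa_t(1-m_t^2)=0 .
\end{equation}
Set $\rho_t=13/25$ when $H-t$ is even, and $\rho_t=-11/25$ when it is odd. The first process has $m_t=1/5$ for all $t$, which gives $\kappa_t=-1/5$. Any other admissible solution of \eqref{eq:rec} with these $\rho_t$ and $\kappa_t$ has the same panel laws.

Near the constant solution, \eqref{eq:rec} can be solved smoothly for $m_{t+1}$. Its linearization in $x_t=m_t-1/5$ is
\[
(1-\rho_{t-1})\,x_{t+1}-\tfrac{12}{25}\,x_t+(1-\rho_t)\,x_{t-1}=0 .
\]
For even $H-t$, this gives $x_{t+1}=(x_t-x_{t-1})/3$ and then $x_{t+2}=x_{t+1}-3x_t$. So the two-step map $\Psi:(m_{t-1},m_t)\mapsto(m_{t+1},m_{t+2})$ fixes $z^*=(1/5,1/5)$, and its derivative there is
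\[
\begin{pmatrix}-1/3&1/3\\-1/3&-8/3\end{pmatrix}.
\]
The trace is $-3$ and the determinant is $1$, so the eigenvalues are $-(3\pm\sqrt5)/2$. Since $(1,0)$ is not an eigenvector, the expanding eigenvector has a nonzero second coordinate.

We apply the unstable manifold theorem for a hyperbolic fixed point of a smooth local diffeomorphism \citep[Section~6.2]{katok1995}. It gives a $C^1$ curve through $z^*$, tangent to the expanding eigenvector, with the following property. For any $\lambda\in(1,(3+\sqrt5)/2)$ there is $C$ such that $\|\Psi^{-i}(z)-z^*\|\le C\lambda^{-i}\|z-z^*\|$ for all $i\ge0$ and all $z$ on the curve near $z^*$.

Take $\lambda=2$. For $\eps\le\eps_0$, choose $z$ on the curve with second coordinate $1/5+12\eps$ and $\|z-z^*\|\le C\eps$. Define the second process by $(m_{H-2i-1},m_{H-2i})=\Psi^{-i}(z)$. It solves \eqref{eq:rec} and satisfies
\[
|m_t-1/5|\le C\eps\,2^{-(H-t)/2},
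\]
so it belongs to the family if $\eps_0$ is small enough. By Lemma~\ref{lem:family}, the two effects differ by $3\eps$.

The initial and transition probabilities given $U$ are bounded below and are Lipschitz in $(m_t)$. By the chain rule, the divergence between the two laws of $(U,S_1,\dots,S_T)$ is at most $C\sum_{t\le T}(m_t-1/5)^2\le C'\eps^22^{-(H-T)}$ in the treated arm. It is zero in the control arm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Parts 1 and 2 are Theorem~\ref{thm:four} and part 1 of Theorem~\ref{thm:three}, with all distances equal to zero. For part 3, a treated two-wave record in the family \eqref{eq:family} has law $(1+\rho_trs)/4$. The experiment does not involve $m_H$, because $H\ge4$. Changing $m_H$ from $0.18$ to $0.22$, with all other parameters fixed, leaves every observed law unchanged and moves $\tau$ by $0.01$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:est}}

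\begin{proof}[Proof of Theorem~\ref{thm:ci}]
An empirical law based on $n$ draws from at most $d^4$ cells has expected $\ell_1$ error at most $d^2/\sqrt n$. By McDiarmid's inequality, the error exceeds its mean by $x$ with probability at most $e^{-nx^2/2}$. So the true model fails to be compatible with probability at most $\alpha/2+\sum_j\alpha/(8r_j^2)<\alpha$.

Any two compatible models have $\delta_E\le2b_E$ and $\delta_j\le2b_j$. The condition on $n_j$ makes every $b_j$ small, and \eqref{eq:four} gives the bound on the length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.} Take $\alpha=1/8$ in each arm. For $L\ge4$, choose $n_E=\lceil K\eps^{-2}\rceil$ and $n_j=\lceil K\{\log H+(1-\sigma)^{r_j}\eps^{-2}\}\rceil$. By Theorem~\ref{thm:ci}, for large $K$ the length of each interval is
\[
\lesssim\frac{\eps}{\sqrt K}\Big(1+\sum_{r\ge1}(1-\sigma)^{r/2}\sqrt{\log(16r)}\Big)\lesssim\frac{\eps}{\sqrt K}.
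\]
Some $K\lesssim1$ makes this at most $\eps$. Then $\hat\mu(1)-\hat\mu(0)$ is within $\eps$ of $\tau$ with probability at least $3/4$, and the total sample size is $\lesssim H\log H+\eps^{-2}$.

For $L=3$, add Assumption~\ref{as:base} to the definition of compatibility and use $n$ units in each sample and arm. By part 1 of Theorem~\ref{thm:three}, the length is $\lesssim C_\sigma^H\sqrt{(\log H)/n}$. The bound follows after enlarging $C_\sigma$.

\emph{Two-point lower bounds.} The example in the proof of Theorem~\ref{thm:id} gives $N_2=\infty$ for $\eps<0.005$. If the effects under two processes differ by $3\eps$, a successful estimator forces the total variation distance between the laws of the data to be at least $1/2$. By Pinsker's inequality, their divergence is then at least $1/2$. Part 2 of Theorem~\ref{thm:three} with $T=3$ thus gives $N_3\ge c2^H\eps^{-2}$.

For any $L$, take outcomes that are independent given $U$, with $m_t=1/5$ for $t<H$ and $m_H\in\{1/5,\,1/5+12\eps\}$. Each unit contributes divergence at most $C\eps^2$, so $N_L\ge c\eps^{-2}$.

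\emph{The bound $H\log H$.} Let $L\ge4$. By the previous bound, we may assume that $Q=\lfloor(H-1)/L\rfloor\ge16$. Take outcomes that are independent given $U$, with $m_t=\xi_t/5$ for independent uniform signs $\xi_t$. Then $\mu(1)=1/2+\xi_H/20$.

Given $\xi$, the law of a treated panel record is unchanged if all the $\xi_t$ in its window change sign, because the two types are equally likely. This law is also at least $\beta=(4/5)^L$ times the uniform law. We may therefore generate each such record as follows. With probability $\beta$, independently of $\xi$, it is \emph{blank} and is drawn uniformly. Otherwise it is drawn from the residual law, which has the same invariance. We reveal to the estimator which records are blank.

Say that a record \emph{crosses} $t$ if it contains both period $t$ and period $t+1$. No record crosses two of the dates $L,2L,\dots,QL$, and no experimental record crosses any of them. Suppose the total sample size satisfies $N\le Q\log Q/\{4\log(1/\beta)\}$. At least $Q/2$ of these dates are each crossed by at most $2N/Q$ treated records. For each such date, all those records are blank with probability at least $\beta^{2N/Q}\ge Q^{-1/2}$, independently across dates. So with probability at least $1-e^{-\sqrt Q/2}>3/4$, there is a date $t$ among $L,\dots,QL$ at which every treated record that crosses it is blank.

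Condition on a pattern of blanks with such a date $t$. Changing the signs of $\xi_{t+1},\dots,\xi_H$ preserves the prior and the conditional law of all the data, and it moves $\tau$ by $1/10$. For $\eps<1/20$, the conditional probability of success is thus at most $1/2$. The average probability of success is at most $5/8<3/4$. Hence $N_L>Q\log Q/\{4\log(1/\beta)\}\ge c_LH\log H$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ext}}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
For part 1, Steps 1 and 2 in the proof of Theorem~\ref{thm:four} do not use the experiment, so $\Delta_2\lesssim\bar\delta_2$. Comparing the matrices $B_1(s)F_2(s)^\top$ then gives $\|B_1(s)-B'_1(s)\|\lesssim\bar\delta_2$. The experimental law of $S_1$ is $\{\sum_sB_1(s)\}w$, and $\sum_sB_1(s)=[\nu_1(u,r)]_{r,u}$ has $\sigma_{\min}\ge\sigma$. So $\|w-w'\|\lesssim\delta_E+\bar\delta_2$. Since $\pi_2(s)=\diag(w)B_1(s)^\top\mathbf 1$, we obtain the bound on $\|\pi_2(s)-\pi'_2(s)\|$ needed in Step 3.

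For part 2, the proofs of Theorems~\ref{thm:four} and~\ref{thm:ci} place no restriction on $\pi_1$. Apply them with type $(A,U)$ and the pooled panels. Arm $a$ of the experiment corresponds to an initial law concentrated on the types $(a,u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Part 1.} Write $f_t$ for $f_t(S_t,S_{t+1})$ and $\E_*$ for expectation in the target population under the given arm. In panel $t-1$, $S_{t-1}$ is independent of later outcomes given $(U,S_t)$. By the definition of $q_t$,
\[
\langle q_t,\Gamma_t(f)\rangle=\E_{t-1}[q_t(S_{t-1},S_t)(f_{t+1}-f_t)]=\E_*[f_{t+1}-f_t].
\]
Summing over $t$ gives $|\mu-\E_*[f_2]|\le R\sum_t\|\Gamma_t(f)\|$ for every $f$.

Let $\zeta_t=\sup_f\|\hat\Gamma_t(f)-\Gamma_t(f)\|$, over sequences with norms at most $R$. An average of $n$ i.i.d.\ Hilbert space elements of norm at most one deviates from its mean by at most $n^{-1/2}$ in expectation. Applying this to the tensor products of feature maps, and to $\phi\,y$ at the last date, gives $\E\zeta_t\le2R/\sqrt n$. Since $\Gamma_t(h)=0$ and $\hat h$ is a minimizer, $\sum_t\|\Gamma_t(\hat h)\|\le2\sum_t\zeta_t$. The experimental average adds expected error at most $R/\sqrt n$. The total is at most $\{4R^2(H-3)+R\}/\sqrt n$.

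\emph{Part 2.} Let $U$ be uniform on the circle in the panels. Let it have density $1+\frac12\sin u$ relative to the uniform law in the target population. This arises among treated units when the propensity is $1/(4+2\sin u)$. Let $S_t=U+\varphi_t+e_t$ modulo $2\pi$, where the $\varphi_t$ are constants and the errors $e_t$ are independent with density proportional to $\exp(\cos e)$. Let $y(s)=(1+\cos s)/2$ and $b=\E\cos e_t>0$. Then $\mu=1/2-(b/8)\sin\varphi_H$. The functions
\[
h_t(s,s')=y(s'+\varphi_H-\varphi_{t+1}),\qquad q_t(r,s)=1+\frac{\sin(r-\varphi_{t-1})}{2b}
\]
satisfy Assumption~\ref{as:bridge}. They lie in a fixed ball of the space $\mathcal H$ of trigonometric polynomials of degree at most one in each argument.

Let $Q=\lfloor(H-1)/L\rfloor\ge H/(2L)$. Compare $\varphi\equiv0$ with the sequence that starts at $0$ and increases by $\delta$ just after each of the dates $L,2L,\dots,QL$. The experiment has the same law under both. A panel law is unchanged by a common rotation, and each record crosses at most one of these dates. Shifting one error by $\delta$ costs divergence $b(1-\cos\delta)\le\delta^2/2$. So $N$ units give divergence at most $NL\delta^2/2$. Choose $Q\delta=\arcsin(24\eps/b)$, so that the two means differ by $3\eps$. As before, the divergence must be at least $1/2$, which gives $N\ge1/(L\delta^2)\ge c_LH^2\eps^{-2}$.
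\end{proof}

\end{document}
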